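\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[Contraction of Differences]{Contraction of Differences of Symmetric Divergence Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Taneja arranged six symmetric divergence measures in a chain, showed that their fifteen differences are again convex divergences, and proved thirteen refinement inequalities among these. We ask how much a noisy channel contracts the differences. For every channel between finite alphabets, all fifteen have the same contraction coefficient, namely the coefficient $\eta_4$ of Vajda's $\chi^4$-divergence. The gaps in the thirteen refinement inequalities all have the coefficient $\eta_6$. In terms of the Kullback--Leibler coefficient $\eta_2$ we prove that $\eta_2^2\leqslant\eta_4\leqslant\frac{256}{243}\eta_2$, and that both bounds are sharp. More generally, $\eta_\alpha^{1/\alpha}$ is nondecreasing in the real order $\alpha\geqslant1$, and for all $1<\alpha<\beta$ we find the least constant $C$ such that $\eta_\beta\leqslant C\eta_\alpha$ for every such channel.
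\end{abstract}

\maketitle

\section{Introduction}

Throughout,
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\},\qquad n\geqslant2,
\]
denotes the open probability simplex. We work with six symmetric measures of divergence between $P,Q\in\Gamma_n$.

\bigskip
\textbf{$\bullet$ Triangular and Hellinger Discriminations}
\[
\Delta(P\|Q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
h(P\|Q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
\]

\textbf{$\bullet$ Symmetric Chi-square Divergence and J-Divergence}
\[
\Psi(P\|Q)=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i},\qquad
J(P\|Q)=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i}.
\]

\textbf{$\bullet$ Jensen--Shannon and Arithmetic-Geometric Divergences}
\begin{align*}
I(P\|Q)&=\frac12\sum_i\Big(p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big),\\
T(P\|Q)&=\sum_i\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\end{align*}

They satisfy $J=4(I+T)$. Each is a Csisz\'ar \textit{$f$-divergence}, that is, a sum $\sum_i q_if(p_i/q_i)$ with $f$ convex and $f(1)=0$. Taneja \cite{tan1} established the chain
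\begin{equation}\label{chain}
\tfrac14\Delta\leqslant I\leqslant h\leqslant\tfrac18J\leqslant T\leqslant\tfrac1{16}\Psi .
\end{equation}
Write $D_{XY}$ for a later term of (\ref{chain}) minus an earlier one, so that for instance $D_{J\Delta}=\frac18J-\frac14\Delta$. He showed that these fifteen \textit{differences} are themselves $f$-divergences, and proved the thirteen inequalities
\begin{equation}\label{refine}
\begin{gathered}
D_{I\Delta}\leqslant\tfrac23D_{h\Delta}\leqslant2D_{hI}\leqslant D_{TJ},\qquad
\tfrac23D_{h\Delta}\leqslant\tfrac12D_{J\Delta}\leqslant\tfrac13D_{T\Delta}\leqslant D_{TJ},\\
D_{TJ}\leqslant\tfrac23D_{Th}\leqslant2D_{Jh}\leqslant\tfrac16D_{\Psi\Delta}
\leqslant\tfrac15D_{\Psi I}\leqslant\tfrac29D_{\Psi h}\leqslant\tfrac14D_{\Psi J}\leqslant\tfrac13D_{\Psi T}.
\end{gathered}
\end{equation}
By a \textit{gap} we mean the right side minus the left side of one of these thirteen inequalities. Longer chains of the same kind appear in \cite{tan2}.

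A \textit{channel} is a finite row-stochastic matrix $A=(a_{ij})$ with $n\geqslant2$ rows, at least two columns and no zero column. Its \textit{contraction coefficient} for a divergence $D$ is
\begin{equation}\label{eta}
\eta_D(A)=\sup_{P\ne Q\in\Gamma_n}\frac{D(PA\|QA)}{D(P\|Q)} .
\end{equation}
We write $\eta_\alpha(A)$ when $D$ is Vajda's \cite{vaj} \textit{$\chi^\alpha$-divergence}, generated by $f(x)=|x-1|^\alpha$, $\alpha\geqslant1$. Thus $\eta_1$ is Dobrushin's coefficient. By a theorem of Ahlswede and G\'acs \cite{ag}, $\eta_2$ is also the coefficient of the Kullback--Leibler divergence.

Every $f$-divergence has $\eta_D\leqslant\eta_1$, and $\eta_D\geqslant\eta_2$ holds if $f$ is smooth and $f''(1)>0$; see Cohen et al.\ \cite{coh} and Raginsky \cite{rag}. Choi, Ruskai and Seneta \cite{crs} proved that $\eta_D=\eta_2$ for every non-affine operator convex $f$, which covers the six measures above. Ordentlich and Polyanskiy \cite{op} showed that two input letters suffice in (\ref{eta}). Esposito and Mondelli \cite{em} bounded the $\chi^\alpha$ coefficients for a fixed reference distribution. Dependence on the order has been studied for a different family, the R\'enyi divergences, by Vandenbroucque, Esposito and Gastpar \cite{veg}.

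The constants in (\ref{chain}) make the quadratic terms cancel, so each $D_{XY}$ has $f''(1)=0$. Neither the lower bound $\eta_2$ nor the theorem of \cite{crs} applies, and the contraction of the differences seems not to have been considered. Our purpose is to determine it. In Section 3 we show that all the differences have the coefficient $\eta_4$ and all the gaps have the coefficient $\eta_6$. In Section 4 we compare the coefficients of any two orders greater than one by sharp inequalities. These give in particular
\[
\eta_2(A)^2\leqslant\eta_{D_{XY}}(A)\leqslant\tfrac{256}{243}\,\eta_2(A).
\]

\section{Vajda's $\chi^\alpha$-Divergence}

For $\alpha\geqslant1$, a real vector $v$ and a positive vector $R=(r_i)$, put
\[
N_\alpha(v,R)=\sum_i|v_i|^\alpha r_i^{1-\alpha}.
\]
We also allow terms with $v_i=r_i=0$, and count them as zero. The function $N_\alpha$ is nonincreasing in $R$. It is jointly convex and homogeneous of degree one, hence subadditive. Applying subadditivity in each column of $A$ gives
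\begin{equation}\label{dpi}
N_\alpha(vA,RA)\leqslant N_\alpha(v,R)\qquad\text{for every }v .
\end{equation}
The $\chi^\alpha$-divergence is $N_\alpha(P-Q,Q)$. The quotient below is unchanged when $v$ or $R$ is rescaled, and therefore
\begin{equation}\label{local}
\eta_\alpha(A)=\sup\Big\{\frac{N_\alpha(vA,RA)}{N_\alpha(v,R)}\ \Big|\ v\ne0,\ \sum_iv_i=0,\ R>0\Big\}.
\end{equation}

Given $P$ and $Q$, let $R_\theta=\frac{1+\theta}2P+\frac{1-\theta}2Q$ for $-1\leqslant\theta\leqslant1$. For $\alpha=2$, the next argument is the usual route to the theorem of \cite{crs}; compare \cite{rag,mp}.

\begin{theorem}\label{mix}
Let $\alpha\geqslant1$, let $w$ be a nonzero finite positive measure on $[-1,1]$, and suppose that for all $n$ and all $P,Q\in\Gamma_n$,
\begin{equation}\label{mixture}
D(P\|Q)=\int N_\alpha(P-Q,R_\theta)\,dw(\theta).
\end{equation}
Then $D$ is an $f$-divergence, positive for $P\neq Q$, and $\eta_D(A)=\eta_\alpha(A)$ for every channel $A$.
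\end{theorem}

\begin{proof}
Each integrand is an $f$-divergence that is positive for $P\ne Q$, so the same is true of $D$. By (\ref{local}),
\[
D(PA\|QA)=\int N_\alpha\big((P-Q)A,R_\theta A\big)\,dw(\theta)\leqslant\eta_\alpha(A)D(P\|Q).
\]
For the reverse inequality take $Q=R\in\Gamma_n$ and $P=R+\varepsilon v$, where $v\neq0$ has sum zero. As $\varepsilon\downarrow0$ we have $R_\theta\to R$ uniformly in $\theta$. Hence the quotient in (\ref{eta}) tends to the quotient in (\ref{local}).
\end{proof}

For $s>0$ and $a,b\geqslant0$ define
\begin{equation}\label{psi}
\psi_\alpha(s;a,b)=\frac{|a-b|^\alpha}{(a+b/s)^{\alpha-1}(1+s^{\alpha-1})},\qquad \psi_\alpha(s;0,0)=0,
\end{equation}
and note that $\psi_\alpha(s;a,b)=\psi_\alpha(1/s;b,a)$. The following formula is a case of the two-letter reduction of \cite{op}. We include a direct proof.

\begin{proposition}\label{tworows}
For $\alpha\geqslant1$ and every channel $A$,
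\begin{equation}\label{formula}
\eta_\alpha(A)=\max_{i\ne l}\ \sup_{s>0}\ \sum_j\psi_\alpha(s;a_{ij},a_{lj}).
\end{equation}
Since $i$ and $l$ can be exchanged, one may restrict to $s\leqslant1$.
\end{proposition}

\begin{proof}
Let $e_i$ be the unit vectors. The sum in (\ref{formula}) is the quotient in (\ref{local}) for $v=e_i-e_l$ and $R=e_i+e_l/s$. Approximating this $R$ by positive vectors gives ``$\geqslant$''.

Now take $v,R$ as in (\ref{local}), and let $S$ be the sum of the positive entries of $v$. For $v_i>0>v_l$ put
\[
v^{il}=\frac{v_i|v_l|}{S}(e_i-e_l),\qquad R^{il}=\frac{r_i|v_l|e_i+r_lv_ie_l}{S}.
\]
Then $\sum v^{il}=v$, $\sum R^{il}\leqslant R$ and $\sum N_\alpha(v^{il},R^{il})=N_\alpha(v,R)$. Subadditivity gives $N_\alpha(vA,RA)\leqslant\sum N_\alpha(v^{il}A,R^{il}A)$. Up to rescaling, each pair $(v^{il},R^{il})$ is of the type just considered, and ``$\leqslant$'' follows.
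\end{proof}

\begin{example}
(Erasure channel). Since $\psi_\alpha(s;a,0)+\psi_\alpha(s;0,a)=a$, a channel that erases its input with probability $\delta$ has $\eta_\alpha=1-\delta$ for every $\alpha\geqslant1$.
\end{example}

\section{Contraction of the Differences and Gaps}

\begin{theorem}\label{main}
The following statements hold for every channel $A$.
\begin{itemize}
\item[(i)] Each of the fifteen differences satisfies $\eta_{D_{XY}}(A)=\eta_4(A)$.
\item[(ii)] Each of the thirteen gaps $E$ satisfies $\eta_E(A)=\eta_6(A)$.
\item[(iii)] Let $0\leqslant k\leqslant4$, and choose $k+1$ of the six measures, not including all three of $I,J,T$. Up to a scalar factor, exactly one nonzero linear combination $D$ of them is $O(|P-Q|^{2k+2})$ as $P\to Q$. With the appropriate sign, $D$ is an $f$-divergence and $\eta_D(A)=\eta_{2k+2}(A)$.
\end{itemize}
\end{theorem}

In each case we shall find a representation (\ref{mixture}). This takes four propositions. Fix $P,Q\in\Gamma_n$, write $m_i=(p_i+q_i)/2$ and $t_i=(p_i-q_i)/(p_i+q_i)$, and set
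\[
G(\theta)=\frac18N_2(P-Q,R_\theta)=\frac12\sum_i\frac{m_it_i^2}{1+\theta t_i}.
\]
Since $|t_i|<1$, this function is smooth on $[-1,1]$, and
\begin{equation}\label{deriv}
G^{(2k)}(\theta)=\frac{(2k)!}{2}\sum_i\frac{m_it_i^{2k+2}}{(1+\theta t_i)^{2k+1}}
=\frac{(2k)!}{2^{2k+3}}\,N_{2k+2}(P-Q,R_\theta).
\end{equation}

\begin{proposition}\label{rep}
Each term of (\ref{chain}) equals $\int G\,d\mu_X$, where $\mu_X$ is the following symmetric probability measure on $[-1,1]$:
\begin{gather*}
\mu_\Delta=\delta_0,\qquad \mu_I=(1-|\theta|)\,d\theta,\qquad \mu_h=\tfrac2\pi\sqrt{1-\theta^2}\,d\theta,\\
\mu_J=\tfrac12\,d\theta,\qquad \mu_T=|\theta|\,d\theta,\qquad \mu_\Psi=\tfrac12(\delta_{-1}+\delta_1).
\end{gather*}
\end{proposition}

\begin{proof}
For any symmetric finite signed measure $\mu$, the geometric series gives
\begin{equation}\label{series}
\int G\,d\mu=\frac12\sum_{j\geqslant0}\Big(\int\theta^{2j}d\mu\Big)\sum_im_it_i^{2j+2}.
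\end{equation}
On the other hand, each term of (\ref{chain}) equals $\sum_im_i\varphi(t_i)$, with $\varphi(t)=\frac12\sum_{j\geqslant0}c_jt^{2j+2}$ as in the table.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c}
 & \varphi(t) & c_j & 6c_1\\ \hline
\frac14\Delta & \frac12t^2 & 1,0,0,\dots & 0\\
I & \frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t) & \frac1{(j+1)(2j+1)} & 1\\
h & 1-\sqrt{1-t^2} & \frac1{4^j(j+1)}\binom{2j}{j} & \frac32\\
\frac18J & \frac t4\ln\frac{1+t}{1-t} & \frac1{2j+1} & 2\\
T & -\frac12\ln(1-t^2) & \frac1{j+1} & 3\\
\frac1{16}\Psi & \frac{t^2}{2(1-t^2)} & 1 & 6
\end{array}
\]
In every row $c_j=\int\theta^{2j}d\mu_X$.
\end{proof}

A linear combination of the six measures is therefore $\int G\,d\mu$, where $\mu$ is the corresponding combination of the $\mu_X$. By (\ref{series}) and symmetry, it is $O(|P-Q|^{2k+2})$ if and only if
\begin{equation}\label{moments}
\int L\,d\mu=0\quad\text{for every polynomial $L$ of degree less than }2k .
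\end{equation}
For a choice as in (iii), the $k+1$ measures $\mu_X$ are linearly independent. The next step counts sign changes, as in the theory of Chebyshev systems \cite{ks}.

\begin{proposition}\label{signs}
For a choice as in (iii), let $\mu\ne0$ be a combination of the chosen $\mu_X$ that satisfies (\ref{moments}). There is a monic polynomial $\omega$ of degree $2k$, with all its zeros in $[-1,1]$, such that $\omega\,d\mu$ or $-\omega\,d\mu$ is a nonzero positive measure.
\end{proposition}

\begin{proof}
For $k=0$ take $\omega=1$. Let $k\geqslant1$ and write $\mu=a\mu_\Delta+b\mu_\Psi+g(|\theta|)\,d\theta$. If $g\equiv0$, then $a+b=0$ and $\int\theta^2d\mu=b\neq0$. Thus $k=1$, and $\omega=\theta^2$ will do.

Suppose that $g\not\equiv0$. Let $d\in\{1,2,3\}$ be the number of chosen measures among $I,h,J,T$. Then $g$ has at most $d-1$ zeros in $(0,1)$. This is clear for $d=1$. For $d=2$ it holds because the quotient of any two of $1-\theta$, $\sqrt{1-\theta^2}$, $1$, $\theta$ is strictly monotone. For $d=3$ it holds because $g$ is a combination of $1,\theta,\sqrt{1-\theta^2}$, and a line meets a circle at most twice.

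Let $\omega$ be the product of the factors $\theta^2-\xi^2$ over the points $\xi\in(0,1)$ where $g$ changes sign. Include a further factor $\theta^2$ if $\Delta$ was chosen, and a factor $\theta^2-1$ if $\Psi$ was chosen. Then $\omega$ vanishes at the atoms of $\mu$, and $\omega\,d\mu$ is nonzero and of one sign. Moreover
\[
\deg\omega\leqslant2(d-1)+2(k+1-d)=2k .
\]
As $\int\omega\,d\mu\ne0$, condition (\ref{moments}) forces $\deg\omega=2k$.
\end{proof}

\begin{proposition}\label{minimal}
The combination $D$ in (iii) exists and is unique up to a scalar factor. One of $D$, $-D$ has the form (\ref{mixture}) with $\alpha=2k+2$.
\end{proposition}

\begin{proof}
The case $k=0$ is Proposition \ref{rep}, so let $k\geqslant1$. By symmetry, (\ref{moments}) amounts to $k$ linear equations in $k+1$ unknowns. It therefore has a solution $\mu\ne0$. By Proposition \ref{signs}, every nonzero solution has $\int\theta^{2k}d\mu=\int\omega\,d\mu\ne0$. Hence the solutions form a line.

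Choose the sign of $\mu$ so that $\omega\,d\mu\geqslant0$, and let $x_1,\dots,x_{2k}$ be the zeros of $\omega$, repeated according to multiplicity. Newton interpolation at these points, with the Hermite--Genocchi form of the remainder \cite{boor}, gives
\[
G(\theta)=L(\theta)+\omega(\theta)\int_\Sigma G^{(2k)}\Big(\theta+\sum_{i=1}^{2k}\sigma_i(x_i-\theta)\Big)\,d\sigma .
\]
Here $\deg L<2k$ and $\Sigma=\{\sigma\in\mathbb R^{2k}\mid\sigma_i\geqslant0,\ \sum\sigma_i\leqslant1\}$. Integrating against $\mu$ removes $L$. We obtain $D=\int G^{(2k)}dw$, where $w$ is the image of the measure $\omega\,d\mu\times d\sigma$ under the map $(\theta,\sigma)\mapsto\theta+\sum\sigma_i(x_i-\theta)$. This is a nonzero finite positive measure on $[-1,1]$ that does not depend on $n$, $P$ or $Q$. Now use (\ref{deriv}).
\end{proof}

One gap involves four of the measures and needs a separate argument.

\begin{proposition}\label{special}
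The gap $E=\frac16D_{\Psi\Delta}-2D_{Jh}$ has the form (\ref{mixture}) with $\alpha=6$.
\end{proposition}

\begin{proof}
Here $\mu=\frac16(\mu_\Psi-\delta_0)-\big(1-\frac4\pi\sqrt{1-\theta^2}\big)d\theta$. By the table, it satisfies (\ref{moments}) with $k=2$. Taylor's formula at $0$ and the symmetry of $\mu$ give
\[
E=\frac16\int_{-1}^1G^{(4)}(x)\,W(|x|)\,dx,\qquad W(x)=\int_{[x,1]}(\theta-x)^3d\mu(\theta).
\]
By (\ref{deriv}), it is enough to show that $W(x)>0$ for $0<x<1$. Put $z=1-x$ and $\theta=x+z\sigma$, $0\leqslant\sigma\leqslant1$. Then $1-\theta=z(1-\sigma)$ and $1+\theta\geqslant1+\sigma$, so that
\[
W(x)\geqslant\frac{z^3}{12}-\frac{z^4}4+\frac4\pi z^{9/2}\int_0^1\sigma^3\sqrt{1-\sigma^2}\,d\sigma
=\frac{z^3}{12}-\frac{z^4}4+\frac{8z^{9/2}}{15\pi}.
\]
Since $\frac8{15\pi}>\frac16$, we conclude that
\[
W(x)>\frac{z^3}{12}\big(1-3z+2z^{3/2}\big)=\frac{z^3}{12}(1-\sqrt z)^2(1+2\sqrt z)>0 .\qedhere
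\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (iii) follows from Proposition \ref{minimal} and Theorem \ref{mix}. The appropriate sign is the one that makes $D$ nonnegative. All the $\mu_X$ have mass one, so (i) is the case $k=1$.

By the last column of the table, each term of (\ref{refine}) corresponds to a signed measure with mass zero and second moment $\frac16$. Hence each gap satisfies (\ref{moments}) with $k=2$. The identity $J=4(I+T)$ lets us write the third gap as $D_{JI}-2D_{hI}$. After this, every gap other than that of Proposition \ref{special} is a nonzero combination of three measures, and the three are never $I,J,T$. So (iii) applies to twelve gaps. Proposition \ref{special} and Theorem \ref{mix} settle the remaining one.
\end{proof}

\begin{example}
For $k=4$ the table leads to $D=\Delta+64h-\frac{105}8J+36T+\frac1{16}\Psi$. Its contraction coefficient is $\eta_{10}$.
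\end{example}

\section{Inequalities Among the Contraction Coefficients}

We now compare the orders with one another. For $1<\alpha<\beta$ and $0\leqslant y<1$ put
\begin{equation}\label{const}
M_\alpha(y)=\Big(\frac{1-y}{1+y^{1-1/\alpha}}\Big)^{\alpha},\qquad
C_{\alpha,\beta}=\max_{0\leqslant y<1}\frac{M_\beta(y)}{M_\alpha(y)} .
\end{equation}
The quotient equals $1$ at $y=0$ and tends to $0$ as $y\to1$. So the maximum exists and $C_{\alpha,\beta}\geqslant1$. Put also
\[
\rho(A)=\max\Big\{\frac{|a_{ij}-a_{lj}|}{a_{ij}+a_{lj}}\ \Big|\ a_{ij}+a_{lj}>0\Big\}.
\]

\begin{theorem}\label{scale}
For every channel $A$, the function $\alpha\mapsto\eta_\alpha(A)^{1/\alpha}$ is nondecreasing on $[1,\infty)$, with limit $\rho(A)$. For $1<\alpha<\beta$,
\begin{equation}\label{twosided}
\eta_\alpha(A)^{\beta/\alpha}\leqslant\eta_\beta(A)\leqslant C_{\alpha,\beta}\,\eta_\alpha(A).
\end{equation}
Binary symmetric channels give equality on the left for every value of $\eta_\alpha$ in $[0,1]$. The constant $C_{\alpha,\beta}$ cannot be lowered, even for $2\times2$ channels.
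\end{theorem}

We prove the assertions one at a time. The first rests on a change of the reference distribution, a device familiar from factorization theory in $L^p$ spaces \cite{mau}.

\begin{proposition}\label{mono}
If $1\leqslant\alpha<\beta$, then $\eta_\alpha(A)\leqslant\eta_\beta(A)^{\alpha/\beta}$.
\end{proposition}

\begin{proof}
Let $\kappa=\alpha/\beta$ and $\gamma=\alpha(\beta-1)/(\beta-\alpha)$, so that $\gamma\geqslant1$. For real $x$ and $r,z>0$,
\begin{equation}\label{split}
|x|^\alpha r^{1-\alpha}=\big(|x|^\beta z^{1-\beta}\big)^{\kappa}\big(z^\gamma r^{1-\gamma}\big)^{1-\kappa}.
\end{equation}
Take $v,R$ as in (\ref{local}). By continuity we may assume that no $v_i$ is zero. Define a positive vector $Z$ by
\[
z_i=r_i\,|v_i/r_i|^{(\beta-\alpha)/(\beta-1)} .
\]
Then $N_\beta(v,Z)=N_\gamma(Z,R)=N_\alpha(v,R)$, term by term. We apply (\ref{split}) and H\"older's inequality at the output of the channel, and then use (\ref{local}) and (\ref{dpi}):
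\begin{align*}
N_\alpha(vA,RA)&\leqslant N_\beta(vA,ZA)^\kappa\,N_\gamma(ZA,RA)^{1-\kappa}\\
&\leqslant\eta_\beta(A)^\kappa N_\beta(v,Z)^\kappa N_\gamma(Z,R)^{1-\kappa}
=\eta_\beta(A)^\kappa N_\alpha(v,R).\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{limit}
We have $\eta_\alpha(A)^{1/\alpha}\to\rho(A)$ as $\alpha\to\infty$. The binary symmetric channel with crossover probability $\delta$ has $\eta_\alpha=|1-2\delta|^\alpha$ for all $\alpha\geqslant1$.
\end{proposition}

\begin{proof}
For $s\leqslant1$ we have $\psi_\alpha(s;a,b)\leqslant|a-b|^\alpha(a+b)^{1-\alpha}$, so (\ref{formula}) gives $\eta_\alpha\leqslant2\rho^\alpha$. Taking $s=1$ and indices at which $\rho$ is attained gives $\eta_\alpha\geqslant\frac12(a_{ij}+a_{lj})\rho^\alpha$. The limit follows. Together with Proposition \ref{mono} it yields
\begin{equation}\label{ends}
\eta_1(A)\leqslant\eta_\alpha(A)^{1/\alpha}\leqslant\rho(A).
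\end{equation}
For the binary symmetric channel, both ends of (\ref{ends}) equal $|1-2\delta|$.
\end{proof}

\begin{proposition}\label{reverse}
Let $1<\alpha<\beta$. For every $s\in(0,1]$ there is $u>0$ such that
\begin{equation}\label{termwise}
\psi_\beta(s;a,b)\leqslant C_{\alpha,\beta}\,\psi_\alpha(u;a,b)\qquad\text{for all }a,b\geqslant0 .
\end{equation}
Consequently $\eta_\beta(A)\leqslant C_{\alpha,\beta}\,\eta_\alpha(A)$.
\end{proposition}

\begin{proof}
The last assertion follows by summing (\ref{termwise}) over the columns in (\ref{formula}). To prove (\ref{termwise}), we first note that by H\"older's inequality
\[
1+y^{1-1/\alpha}\leqslant(1+y/u)^{1-1/\alpha}(1+u^{\alpha-1})^{1/\alpha},
\]
with equality when $y=u^\alpha$. Thus, for every order $\alpha>1$ and $0<y<1$,
\begin{equation}\label{envelope}
\max_{u>0}\psi_\alpha(u;1,y)=\psi_\alpha(y^{1/\alpha};1,y)=M_\alpha(y).
\end{equation}

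Let $\tau=(\beta-1)/(\alpha-1)>1$. We shall choose $u\in[s^\tau,s]$. By homogeneity and continuity, (\ref{termwise}) holds once the function
\[
g_{s,u}(y)=\frac{\psi_\beta(s;1,y)}{\psi_\alpha(u;1,y)}
=\frac{1+u^{\alpha-1}}{1+s^{\beta-1}}\cdot\frac{|1-y|^{\beta-\alpha}(1+y/u)^{\alpha-1}}{(1+y/s)^{\beta-1}}
\]
is at most $C_{\alpha,\beta}$ for $y>0$, $y\ne1$. Its logarithmic derivative is
\begin{equation}\label{logder}
\frac{g_{s,u}'(y)}{g_{s,u}(y)}=\frac{\ell_{s,u}(y)}{(1-y)(u+y)(s+y)},
\end{equation}
where
\[
\ell_{s,u}(y)=(\alpha-1)(1+u)(s+y)-(\beta-1)(1+s)(u+y).
\]
Since $u\leqslant s$, the affine function $\ell_{s,u}$ is strictly decreasing, and $\ell_{s,u}(1)<0$. So $g_{s,u}$ increases on $(1,\infty)$. Its limit at infinity is $(1+u^{1-\alpha})/(1+s^{1-\beta})$, which is at most $1$ because $u\geqslant s^\tau$. Only the interval $(0,1)$ remains.

Put $\Lambda(s,u)=\ell_{s,u}(u^\alpha)$. We claim that, for any $0<u\leqslant s\leqslant1$,
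\begin{equation}\label{match}
\Lambda(s,u)=0\quad\Longrightarrow\quad g_{s,u}\leqslant C_{\alpha,\beta}\ \text{ on }(0,1).
\end{equation}
Indeed, $y_0=u^\alpha$ is then the zero of $\ell_{s,u}$, so $0<y_0<1$. By (\ref{logder}), $g_{s,u}$ attains its maximum over $(0,1)$ at $y_0$. At that point (\ref{envelope}) shows that the denominator of $g_{s,u}$ equals $M_\alpha(y_0)$ and the numerator is at most $M_\beta(y_0)$. This proves (\ref{match}). There are now two cases.

\textit{Case 1: $\Lambda(s,s^\tau)\geqslant0$.} We have $\Lambda(s,s)=(\alpha-\beta)(1+s)(s+s^\alpha)<0$. Hence $\Lambda(s,u)=0$ for some $u\in[s^\tau,s]$, and (\ref{match}) applies.

\textit{Case 2: $\Lambda(s,s^\tau)<0$.} Take $u=s^\tau$. As $x\downarrow0$ we have $\Lambda(x,x^\tau)/x\to\alpha-1>0$. Hence $\Lambda(s_0,s_0^\tau)=0$ for some $s_0\in(0,s)$. The first factor in $g_{x,x^\tau}$ equals $1$, so for $0<x\leqslant1$ and $0<y<1$,
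\[
x\frac{\partial}{\partial x}\ln g_{x,x^\tau}(y)=(\beta-1)\Big(\frac y{x+y}-\frac y{x^\tau+y}\Big)\leqslant0 .
\]
By (\ref{match}), it follows that $g_{s,s^\tau}\leqslant g_{s_0,s_0^\tau}\leqslant C_{\alpha,\beta}$ on $(0,1)$.
\end{proof}

\begin{proposition}\label{sharp}
Let $\alpha>1$, $0<y<1$ and
\[
A_\varepsilon=\begin{pmatrix}\varepsilon&1-\varepsilon\\ \varepsilon y&1-\varepsilon y\end{pmatrix}.
\]
Then $\eta_\alpha(A_\varepsilon)/\varepsilon\to M_\alpha(y)$ as $\varepsilon\downarrow0$.
\end{proposition}

\begin{proof}
Use (\ref{formula}) with $(i,l)=(1,2)$ and all $s>0$. The first column contributes $\varepsilon\psi_\alpha(s;1,y)$, whose maximum is $\varepsilon M_\alpha(y)$ by (\ref{envelope}). By (\ref{psi}), the second contributes at most $\varepsilon^\alpha(1-\varepsilon)^{1-\alpha}=o(\varepsilon)$, uniformly in $s$.
\end{proof}

Thus $\eta_\beta(A_\varepsilon)/\eta_\alpha(A_\varepsilon)\to M_\beta(y)/M_\alpha(y)$, and $C_{\alpha,\beta}$ cannot be lowered. Propositions \ref{mono}--\ref{sharp} together prove Theorem \ref{scale}. We return to the differences.

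\begin{theorem}\label{limma}
For every channel $A$ and each of the fifteen differences,
\begin{equation}\label{final}
\eta_2(A)^2\leqslant\eta_{D_{XY}}(A)\leqslant\frac{256}{243}\,\eta_2(A).
\end{equation}
The lower bound is attained by every binary symmetric channel, and the constant $\frac{256}{243}$ is the least possible.
\end{theorem}

\begin{proof}
By Theorems \ref{main} and \ref{scale}, we only have to evaluate $C_{2,4}$. Put $y=z^4$ and $x=z+1/z>2$. Then
\[
\frac{M_4(y)}{M_2(y)}=\frac{(1-z^4)^2(1+z^2)^2}{(1+z^3)^4}=\frac{x-2}{x+2}\Big(\frac x{x-1}\Big)^4 .
\]
The logarithmic derivative with respect to $x$ is
\[
\frac{4(4-x)}{x(x-1)(x^2-4)}\
\begin{cases}>0,&2<x<4,\\<0,&x>4.\end{cases}
\]
The maximum is at $x=4$, that is, at $y=(2-\sqrt3)^4$. It equals $\frac13\big(\frac43\big)^4=\frac{256}{243}$.
\end{proof}

\begin{remark}
For all $1<\alpha<\beta$ we have $1<C_{\alpha,\beta}\leqslant2$. The first inequality holds because $\ln(M_\beta(y)/M_\alpha(y))\sim\alpha y^{1-1/\alpha}$ as $y\downarrow0$. For the second, (\ref{psi}) gives $\psi_\beta(s;a,b)\leqslant2\psi_\alpha(s;a,b)$ when $s\leqslant1$, so $\eta_\beta\leqslant2\eta_\alpha$. In particular, of two different orders greater than one, neither has the smaller coefficient for all channels.
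\end{remark}

\section{Final Comments}

\begin{itemize}
\item[(i)] Suppose that $f$ is convex and $f(x)=b(x-1)+c|x-1|^\alpha+o(|x-1|^\alpha)$ near $1$, with $c>0$ and $\alpha\geqslant1$. The limit taken in the proof of Theorem \ref{mix} shows that the coefficient of this $f$-divergence is at least $\eta_\alpha$. Among all such $f$ with $\alpha=4$, the differences therefore have the smallest coefficient on every channel. For binary symmetric channels with $0<\eta_2<1$, this coefficient lies strictly below the classical lower bound $\eta_2$.

\item[(ii)] A channel is $\epsilon$-locally differentially private if $a_{ij}\leqslant e^\epsilon a_{lj}$ for all $i,l,j$. This is equivalent to $\rho(A)\leqslant\tanh(\epsilon/2)$. By (\ref{ends}), such a channel satisfies
\[
\eta_\alpha(A)\leqslant\tanh^\alpha(\epsilon/2),\qquad\alpha\geqslant1,
\]
with equality for the binary symmetric channel with $\delta=1/(1+e^\epsilon)$. In particular,
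\[
D_{XY}(PA\|QA)\leqslant\tanh^4(\epsilon/2)\,D_{XY}(P\|Q).
\]
The case $\alpha=1$ is found in Kairouz, Oh and Viswanath \cite{kov}, and the case $\alpha=2$ is due to Asoodeh and Zhang \cite{az}. For general $\alpha$, the ultra-mixing estimate \cite[Corollary 3.3]{em} gives the larger bound $(1-e^{-\epsilon})^\alpha$.

\item[(iii)] Let $A$ and $B$ be channels with the same input alphabet, and let $D$ have the form (\ref{mixture}). The proof of Theorem \ref{mix} shows that $D(PA\|QA)\leqslant D(PB\|QB)$ holds for all $P,Q$ exactly when the same is true of the $\chi^\alpha$-divergence. So the fifteen differences define a single preorder on channels, and so do the thirteen gaps. For $\alpha=2$ one gets the less noisy preorder, as shown by Makur and Polyanskiy \cite{mp}.

\item[(iv)] The lower bound in (\ref{final}) is attained at every value of $\eta_2$, whereas our examples approach the upper bound only as $\eta_2\to0$. We have not determined the supremum of $\eta_4$ at a prescribed value of $\eta_2$ in $(0,1)$.
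\end{itemize}

\end{document}
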